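# Parallel Polling Without Errors: Inter-SF Interference Laws for the Noiseless LoRa Dechirp Receiver

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedLoRa shortens federated learning rounds by polling nodes on all six LoRa spreading factors (SFs) at once. It protects each link with a table of pairwise interference thresholds tuned to a 10% loss. We ask what law lies behind such a table, how simultaneous interferers combine, and whether any loss is necessary. We answer for uncoded symbols and the standard non-coherent chip-rate receiver, without noise. First, for uniformly random payloads, a fixed frame length and fixed SF differences, we find the limit of the frame loss probability as the SF grows. Up to a vanishing error, each pairwise threshold is −3.01 dB per SF plus a function of the SF difference. The published table has this form to within 0.4 dB. The boundary of vanishing loss has a closed form, in which interferers add in amplitude rather than in power. Second, we prove a dichotomy for the actual SFs 7–12. If symbol boundaries are aligned, an explicit power profile makes all six SFs error-free for every payload, phase and carrier offset. If delays are unrestricted, no power profile does.**

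## I. Introduction

Federated learning over LoRa is limited by the time needed to collect the local models. FedLoRa, by Busacca et al. [1], reduces this time by polling one node per spreading factor (SF) in parallel. Different SFs are not orthogonal, so its resource allocation problem, LoRa-RAP, requires each pair of SFs to meet a signal-to-interference ratio (SIR) threshold. The thresholds, listed in Table I of [1], correspond to a 10% packet loss.

That table contains a pattern which [1] does not discuss. Its thirty off-diagonal entries span 16 dB. Add $10\log_{10}2^s$ to the row of the receiving SF $s$, and every entry falls within 0.4 dB of a value that depends only on the difference between the two SFs. The table also treats one interferer at a time, while parallel polling creates five. This suggests a question: **what law governs these thresholds, and can all six SFs be polled together with no loss at all?**

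Inter-SF thresholds have been obtained by simulation and measurement [2], [3]. Allocation schemes then test each interferer separately [1] or add the interfering powers [4]. Error rate formulas are available for an interferer on the same SF [5], whereas other SFs are commonly treated as white noise [6]. Receivers that cancel them have also been proposed [7].

The closest analytical work is that of Benkhelifa et al. [8], who compute cross-correlations between individual symbols of different SFs. Huang and Lahoud [9] show that a piece of a higher-SF symbol spreads almost evenly over the bins of a lower-SF receiver, and stationary phase is applied to narrowband interference in [10]. Our estimate for a single chirp sum is a variant of known expansions of incomplete Gauss sums [11], [12]. We know of no earlier result that derives the limiting loss probability under several interfering streams, or that decides whether the six SFs can coexist without errors.

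For uncoded symbols and the noiseless receiver of Section II, our contributions are as follows.

• We find the limit of the frame loss probability for random payloads, as the SF grows with the frame length and the SF differences fixed (Theorem 1). It yields the pattern above at every loss target in $(0,1)$ (Corollary 1).

• In the same limit, we give the exact boundary of vanishing loss for any fixed number of interferers (Corollary 2). Neither the pairwise test nor the power-sum test guarantees vanishing loss. Aligning symbol boundaries gains 6.0 dB against a single interferer of higher SF.

• For SFs 7–12, with no limit taken, we prove that error-free parallel polling is possible with aligned symbol boundaries and impossible with unrestricted delays (Theorem 2).

## II. Background on LoRa

Time is measured in chips, and $e(x)=\exp(2\pi\mathrm{i}x)$. At SF $s$, let $M=2^s$. The symbol $a\in\{0,\dots,M-1\}$ is the waveform

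$$X_a(n)=e\Big(\frac{n^2}{2M}+\Big(\frac aM-\frac12\Big)n-(n-M+a)_+\Big),\qquad 0\le n<M,\ n\in\mathbb R. \tag{1}$$

The last term *wraps* the frequency from $1/2$ to $-1/2$ at time $M-a$. It has no effect at integer $n$.

A stream with amplitude $A$, phase $\theta$, carrier offset $\varphi$ and delay $\tau$ is $A\,e(\theta+\varphi n)$ times a concatenation of symbols with boundaries at $\tau+M\mathbb Z$. Timing is *aligned* if all delays are zero on a common clock, and *free* if they are unrestricted.

The receiver is locked to one stream, the *victim*, and we measure the parameters of the other streams relative to it. In each symbol window, the receiver samples at integer times and multiplies by $\overline{X_0}$. It then takes the $M$-point DFT $(Y_k)$. A victim of amplitude $A_0$ that sends $a$ contributes $A_0M$ to bin $a$ and nothing to the other bins. An *error* occurs if

$$|Y_a|\le\max_{k\ne a}|Y_k|,$$

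and a frame is *lost* if one of its symbols is in error. We do not model noise, filtering, preambles or channel coding.

Our constants come from the Fresnel integral

$$F(u)=e(-1/8)\int_{-\infty}^u e(z^2/2)\,dz,$$

which satisfies $F(u)+F(-u)=1$. Define

$$g=\max_u|F(u)|\approx1.1707,\qquad \gamma=\max_u\big(|F(u)|+|F(-u)|\big)\approx1.347,$$

$$G(\epsilon)=\sup_u|F(u)+e(\epsilon)F(-u)|.$$

The function $G$ is continuous and even, with minimum $G(0)=1$ and maximum $\gamma$. The proofs use two numerical facts from the standard tables [13]: $g\le1.171$ and $\operatorname{Re}F(\sqrt3/2)\ge1.17$.

## III. The Interference Law

We let the victim's SF $s$ grow, under the following assumptions.

**Assumption 1 (Interferers):** *There are $p$ interferers. Interferer $t$ uses SF $s+j_t$, with $j_t\neq0$. The numbers $p$ and $j_t$, the amplitudes $A_t>0$, the phases and the carrier offsets $\varphi_t$ do not depend on $s$.*

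**Assumption 2 (Payloads):** *All symbols are independent and uniform. The victim's frame starts at time $0$ and has a fixed number $L$ of symbols.*

**Assumption 3 (Timing):** *Either timing is aligned, or it is free and the delays are uniform over one symbol length, independently of each other and of the payloads.*

### A. The Limit Model

Put

$$r_t=2^{j_t},\qquad \beta_t=1/r_t-1,\qquad c_t=A_t/\sqrt{|\beta_t|}.$$

Measure time in victim symbols, so that window $l$ is $[l,l+1]$ for $0\le l<L$. Draw independent uniform variables $\sigma_t\in[0,r_t)$ and $\epsilon_t,\xi_{t,\mu}\in[0,1)$. They represent the delay, its fraction of a chip, and the $\mu$-th symbol of interferer $t$. For aligned timing, set $\sigma_t=\epsilon_t=0$. We call these variables the *configuration*.

Symbol $\mu$ occupies $[\sigma_t+\mu r_t,\ \sigma_t+(\mu+1)r_t]$ and wraps at time $\sigma_t+(\mu+1-\xi_{t,\mu})r_t$. Its intersection with a window, if of positive length, is a *segment* $S$ of weight $c_S=c_t$. On $S$, the dechirped frequency follows the *track*

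$$f(x)=\xi_{t,\mu}+\frac{x-\sigma_t}{r_t}-x+\varphi_t\pmod 1 .$$

The image of $S$ is a closed *arc* of the circle $\mathbb R/\mathbb Z$, of length at most $1-2^{-|j_t|}$.

We mark both ends of each arc with the factor $g$. If the wrap time lies in $S$, we also mark its image, with the factor $G(\epsilon_t)$. A marked point $y$ of $S$ with factor $\Gamma$ has *height*

$$\Gamma c_S+\sum_{S'\ne S:\ y\in\operatorname{arc}(S')}c_{S'},$$

where $S'$ ranges over the same window. Let $H_l$ be the largest height in window $l$.

Finally, draw independent uniform points $y_l$ of the circle and independent uniform unit complex numbers $U_S$. Set

$$W_l=\sum_{S\text{ in window }l:\ y_l\in\operatorname{arc}(S)}c_SU_S,\qquad V=\max_{l}\Big(\sqrt{H_l^2-(\operatorname{Im}W_l)^2}-\operatorname{Re}W_l\Big). \tag{2}$$

Here $|W_l|\le H_l$. Indeed, any covered point can be moved to an arc end without leaving the arcs that contain it.

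### B. Convergence

**Theorem 1.** *Under Assumptions 1–3, let the victim's amplitude be $A_0=v/\sqrt M$, where $v>0$ and $\Pr(V=v)=0$. As $s\to\infty$, the probability that the frame is lost tends to $\Pr(V>v)$.*

The proofs for this section are in Appendices B and C. The mechanism is that each segment has nearly constant modulus along its arc, while its phase turns from bin to bin at its own speed. The transmitted bin therefore sees random phases, which gives $W_l$. The receiver searches all bins and finds one where the phases agree, which gives $H_l$.

White Gaussian noise of the same power behaves differently. Its largest bin carries an extra factor of order $\sqrt{\log M}$, so the loss probability would tend to one for every $v$.

**Corollary 1.** *Under Assumptions 1–3 with one interferer, fix a loss target $q\in(0,1)$. Let $\mathrm{SIR}_{th}(s,s+j)$ be the infimum of the levels, in dB, above which the loss probability is at most $q$. Then*

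$$\mathrm{SIR}_{th}(s,s+j)=-10\log_{10}2^s+\kappa_j+o(1).$$

*Here $\kappa_j$ is the $(1-q)$-quantile of $20\log_{10}V$ for $A_1=1$, and does not depend on $s$.*

**Corollary 2.** *Under Assumptions 1–3, let $A_0=v/\sqrt M$ and*

$$v^*=2\sum_{t}n_tc_t+(\Gamma^*-1)\max_tc_t, \tag{3}$$

*where $n_t$ and $\Gamma^*$ are as follows.*

| Timing | $n_t$ if $j_t>0$ | $n_t$ if $j_t<0$ | $\Gamma^*$ |
|---|---|---|---|
| free | $2$ | $2^{-j_t}+1$ | $\gamma$ |
| aligned | $1$ | $2^{-j_t}$ | $g$ |

*The loss probability tends to zero if $v>v^*$, and has a positive lower limit if $v<v^*$.*

Formula (3) adds amplitudes. Take free timing and $p$ interferers, each of which alone would give $v^*=1$. A pairwise test accepts any $v>1$, and a power-sum test accepts any $v>\sqrt p$. The true boundary is at least $4p/(3+\gamma)\approx0.92p$. For five interferers, the two tests fall short by more than 13 dB and 6 dB, respectively.

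Formula (3) also measures the value of alignment. Against one interferer of higher SF, alignment lowers $v^*$ by the factor $(3+\gamma)/(1+g)$, which is 6.0 dB.

## IV. Error-Free Polling on SFs 7–12

### A. Formulation

We now consider six simultaneous streams, one on each SF $s\in\{7,\dots,12\}$, with received amplitudes $A=(A_7,\dots,A_{12})$. We call $A$ *error-free* if none of the six receivers makes an error, for any payloads, phases and carrier offsets. Under free timing, this must also hold for all delays.

For $s\ne t$, put

$$N=2^{\min(s,t)},\quad R=2^{|s-t|},\quad \alpha=\frac{1-1/R}{N},\quad \ell=N\sqrt\alpha,\quad w=\frac1{R\sqrt\alpha},\quad d=\frac1{256\sqrt\alpha}.$$

Define two matrices with zero diagonal. The first is

$$B^+_{st}=\frac2\ell\Big[1.171+\max\Big\{\frac1{\pi\ell},\frac1{2\pi(w+0.67)}\Big\}+0.37\sqrt\alpha\Big].$$

For the second, let $w'=\ell-1.2$ if $R=2$, and $w'=w+0.7$ otherwise. Set

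$$B^-_{st}=\begin{cases}\dfrac2\ell\Big[1.157-\pi d^2-\dfrac1{2\pi w'}-0.37\sqrt\alpha\Big],&t<s,\\[3mm] \dfrac4\ell\Big[(1.157-\pi d^2)\cos(\sqrt3\pi d)-\dfrac1{\pi(\ell-2.4)}-0.37\sqrt\alpha\Big],&t>s,\end{cases}$$

with the one exception $B^-_{11,12}=0$. Table I lists both matrices.

| $s\backslash t$ | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|
| 7 | – | 309 / 499 | 254 / 421 | 241 / 394 | 241 / 382 | 244 / 376 |
| 8 | 309 / 274 | – | 215 / 336 | 177 / 290 | 167 / 272 | 167 / 265 |
| 9 | 254 / 220 | 215 / 194 | – | 151 / 206 | 124 / 188 | 117 / 179 |
| 10 | 241 / 197 | 177 / 157 | 151 / 135 | – | 106 / 102 | 87 / 108 |
| 11 | 241 / 183 | 167 / 142 | 124 / 111 | 106 / 92 | – | 75 / 0 |
| 12 | 244 / 173 | 167 / 132 | 117 / 101 | 87 / 76 | 75 / 59 | – |

TABLE I: $1000B^+_{st}$, rounded up, and $1000B^-_{st}$, rounded down.

### B. The Role of Alignment

**Theorem 2.** *(a) Under aligned timing, $A$ is error-free whenever $A>B^+A$ componentwise. This holds for*

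$$A\propto(100,\,86,\,75,\,68,\,64,\,63).$$

*(b) Under free timing, every positive error-free $A$ would have to satisfy $A\ge B^-A$, and no positive vector does. Integer delays and carrier offsets of at most $1/256$ of the bandwidth suffice to cause an error.*

The proof is in Appendix D. Part (a) gives a replacement for the SIR constraint of LoRa-RAP that is linear in the amplitudes and covers all five interferers together. The stated profile spans 4 dB. Under it, the correct bin exceeds every other bin by at least 6% of the victim's own peak.

Part (b) is a worst-case statement. It does not say that errors are frequent.

## V. Comparison with the Published Thresholds

Table II compares the thresholds of [1] with the single-interferer value of (3) under free timing.

| $j$ | Threshold in [1] $+\,10\log_{10}2^s$, range over $s$ | $20\log_{10}(v^*/A_1)$ |
|---|---|---|
| −5 | 13.9 | 21.5 |
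| −4 | 13.4–13.5 | 19.0 |
| −3 | 13.2–13.3 | 16.8 |
| −2 | 12.9–13.1 | 15.5 |
| −1 | 13.7–14.2 | 16.1 |
| 1 | 13.9–14.1 | 15.8 |
| 2 | 12.0–12.7 | 14.0 |
| 3 | 11.3–11.5 | 13.3 |
| 4 | 10.9 | 13.0 |
| 5 | 10.1 | 12.9 |

TABLE II: Normalized thresholds in dB, by SF difference $j$.

The narrow ranges have the form given by Corollary 1. The last column concerns vanishing loss rather than 10% loss, and lies above the published values. It shares their decrease for $j>0$ and their minimum at $j=-2$ among the negative differences.

For each pair with $t>s$, the error-free aligned threshold $20\log_{10}B^+_{st}$ is between 1.2 and 3.8 dB lower than the 10% threshold in [1]. For $t<s$, it can be up to 10 dB higher.

These comparisons are only indicative, because the receiver behind [1] need not coincide with ours. Moreover, Theorem 1 gives no rate of convergence. We expect convergence to be slow when many segments share a window, since many phases must then agree.

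## VI. Conclusions

For the noiseless, uncoded dechirp receiver, inter-SF interference from random payloads has an explicit limit law as the SF grows. The law gives the diagonal pattern seen in the FedLoRa thresholds, and a zero-loss boundary on which interferers add in amplitude. For the six SFs in use, alignment makes error-free parallel polling possible, and power control alone does not. A gateway that polls already decides when nodes transmit, so alignment is a natural feature to add. Extending the guarantee to preambles, filtering and residual timing errors remains open.

## Appendix

### A. Chirp Sums

Let $u_0=\sqrt3/2$.

**Lemma 1.** *For $u>0$,*

$$|F(-u)|\le\min\Big\{\frac12,\frac1{2\pi u}\Big\},\qquad |F(u)|\le\frac12+u.$$

*For $u\neq0$,*

$$e(1/8)\big(F(u)-\mathbf 1_{u>0}\big)=e(u^2/2)\Big(\frac1{2\pi\mathrm iu}+\rho\Big),\qquad|\rho|\le\frac1{4\pi^2|u|^3}. \tag{4}$$

*Moreover, $\operatorname{Re}F(u)\ge1.17-\pi(u-u_0)^2$ on $[0,1.26]$, and $\operatorname{Im}F$ increases on $[1/2,\sqrt5/2]$.*

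*Proof.* For $u>0$, deforming the contour to $z^2=u^2+\mathrm iy$ gives

$$\int_u^\infty e(z^2/2)\,dz=\frac{\mathrm i}2e(u^2/2)\int_0^\infty e^{-\pi y}(u^2+\mathrm iy)^{-1/2}dy.$$

The last factor has modulus at most $\min\{y^{-1/2},1/u\}$, and it differs from $1/u$ by at most $y/(2u^3)$. This proves the first bound and (4).

The other claims follow from $F(0)=1/2$ and $F'(u)=e(u^2/2-1/8)$. In particular, $|(\operatorname{Re}F)'(u)|\le\pi|u^2-u_0^2|$. Integrating from $u_0$ gives a decrease of at most $\pi(u-u_0)^2(u+2u_0)/3$. □

The next lemma is a form of the expansion in [12] with half-integer ends. We include the proof because we need its constant.

**Lemma 2.** *Let $0<\alpha\le1/128$ and $\nu\in\mathbb R$, and let $n_1<n_2$ be integers with $\alpha(n_2-n_1)<1$. For $b=1,2$, put $f_b=\alpha(n_b-\frac12-\nu)$, let $m_b$ be an integer nearest to $f_b$, and put $u_b=(f_b-m_b)/\sqrt\alpha$. Let $\chi_m=e(-m\nu-m^2/(2\alpha))$. Then*

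$$\Big|\sum_{n=n_1}^{n_2-1}e\big(\alpha(n-\nu)^2/2\big)-\frac{e(1/8)}{\sqrt\alpha}D\Big|\le0.37,$$

*where*

$$D=\begin{cases}\chi_{m_1}\big(F(u_2)-F(u_1)\big),&m_2=m_1,\\ \chi_{m_1}F(-u_1)+\chi_{m_2}F(u_2),&m_2=m_1+1.\end{cases}$$

*Proof.* Poisson summation on $[n_1-\frac12,n_2-\frac12]$ writes the sum as the symmetric series

$$\frac{e(1/8)}{\sqrt\alpha}\sum_m\chi_m\Big[F\Big(\frac{f_2-m}{\sqrt\alpha}\Big)-F\Big(\frac{f_1-m}{\sqrt\alpha}\Big)\Big].$$

At each end $b$, and for every $m\ne m_b$, replace $F$ by the indicator in (4). What remains is $e(1/8)D/\sqrt\alpha$.

Since the end is a half-integer, the error for index $m$ is a unit factor independent of $m$, times

$$(-1)^m\Big[\frac1{2\pi\mathrm i(f_b-m)}+\rho_m\Big],\qquad |\rho_m|\le\frac{\alpha}{4\pi^2|f_b-m|^3}.$$

Let $\delta=f_b-m_b\in[-\frac12,\frac12]$. The leading terms have a sum of modulus

$$\Big|\frac1{2\sin\pi\delta}-\frac1{2\pi\delta}\Big|\le\frac12-\frac1\pi.$$

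The remainders add up to at most $9\alpha/(4\pi^2)$. Each end therefore contributes less than $0.185$. □

### B. Proof of Theorem 1

Couple all values of $M$ by giving interferer $t$ the delay $\lfloor M\sigma_t\rfloor+\epsilon_t$ and the symbols $\lfloor r_tM\xi_{t,\mu}\rfloor$. For aligned timing the delay is zero. Fix a window. Let $Z_S(k)$ be the contribution of segment $S$ to $Y_k/\sqrt M$, and let $I(k)=\sum_SZ_S(k)$. Then

$$Y_k/\sqrt M=v\mathbf 1_{k=a}+I(k).$$

Given the delays, the tracks in a window are rotated by independent uniform amounts. Conditionally on an arc covering a given point, its crossing time is thus uniform on its segment. Hence the following hold almost surely.

1. All marked points are distinct.
2. If a marked point occurs at time $x_0$ and the other tracks through it cross at times $x_1,\dots,x_b$, then $1,x_1-x_0,\dots,x_b-x_0$ are rationally independent.
3. For almost every $y$, the crossing times of the tracks through $y$, together with $1$, are rationally independent.

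Fix such a configuration. We use Weyl's theorem [14] in the following form. If $1,x_1,\dots,x_b$ are rationally independent, the averages of a continuous function over the points $(\theta_i-hx_i)_i$, $0\le h<K$, converge to its integral over the torus as $K\to\infty$. The convergence is uniform in $\theta$.

**Lemma 3.** *Let $k_M/M\to y$ on the circle, and let $h$ be a fixed integer. If $y\notin\operatorname{arc}(S)$, then $Z_S(k_M+h)\to0$. Otherwise, let $x\in S$ satisfy $f(x)=y$. Then*

$$Z_S(k_M+h)=e(-hx)Z_S(k_M)+o(1).$$

*If this $y$ is not marked for $S$, then $|Z_S(k_M)|\to c_S$. If it is marked with factor $\Gamma$, then $\limsup|Z_S(k_M)|\le\Gamma c_S$, and suitable $k_M$ give limits arbitrarily close to $\Gamma c_S$.*

*Proof.* By (1), the summand for bin $k$ is $A_t\,e(Q(n)-kn/M)$, multiplied by $e(\epsilon_t)$ after the wrap. Here $Q$ is a real quadratic with $Q''=\beta_t/M$. Apply Lemma 2 before and after the wrap, with $\alpha=|\beta_t|/M$, conjugating if $\beta_t<0$. After division by $\sqrt M$, the prefactor has modulus $c_S$ and the error is $O(M^{-1/2})$.

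Each main term belongs to a point $n^*$ at which $Q'(n^*)-k/M$ is an integer $m$. By Lemma 1, the term tends to zero unless $n^*/M$ approaches $S$. The arc is shorter than the circle, so at most one such point survives, and then $n^*/M\to x$. Up to $o(1)$, we are left with

$$c_S\,e(\Psi\pm1/8)\Big\{F(u_{\rm w})-F(u_1)+e(\epsilon_t)\big(F(u_2)-F(u_{\rm w})\big)\Big\},$$

with $F$ conjugated if $\beta_t<0$. Here $\Psi=Q(n^*)-(k/M+m)n^*$. The numbers $u_1\le u_{\rm w}\le u_2$ are $\sqrt\alpha$ times the signed distances from $n^*$ to the start, the wrap and the end. If the wrap is outside $S$, then $u_{\rm w}$ equals $u_1$ or $u_2$.

Replacing $k$ by $k+h$ changes $\Psi$ by $-hn^*/M-h^2/(2\beta_tM)$. It changes each argument of $F$ by $O(M^{-1/2})$. This proves the shift formula.

Up to $o(1)$, the expression in braces has modulus $1$ at an unmarked point. At an arc end, it has the form $|F(u)|$, and at the wrap it has the form $|F(u)+e(\pm\epsilon_t)F(-u)|$. As $k$ varies, $u$ moves in steps of order $M^{-1/2}$, so any prescribed value of $u$ can be approached. □

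**The largest wrong bin.** Take bins that maximize $|I|$, and pass to a subsequence with $k_M/M\to y$. Lemma 3 and property 1 give $\limsup\max_k|I(k)|\le H_l$.

Conversely, take a marked point of height $H_l$, and choose $k_M$ so that its own segment has modulus close to $\Gamma c_S$. By property 2 and Weyl's theorem, for any tolerance there is a $K$ with the following property. Whatever the initial phases, at least two shifts $0\le h<K$ bring the phases of all segments through that point within the tolerance of one another. By Lemma 3, the two largest values of $|I|$ both tend to $H_l$. Hence $\max_{k\ne a}|I(k)|\to H_l$, uniformly in $a$.

**The transmitted bin.** Let $\psi$ be bounded and continuous. Since $a$ is uniform, for every $K$ we have

$$\mathbb E\,\psi(I(a))=\int_0^1\frac1K\sum_{h<K}\psi\big(I(\lfloor My\rfloor+h)\big)\,dy.$$

Let $M\to\infty$ and then $K\to\infty$. By Lemma 3, property 3 and Weyl's theorem, for almost every $y$ the integrand approaches

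$$\mathbb E\,\psi\Big(\sum_{S:\,y\in\operatorname{arc}(S)}c_SU_S\Big).$$

Bounded convergence shows that $I(a)$ converges in law to $W_l$, given the configuration.

**Conclusion.** The victim's symbols are independent. Therefore the $L$ pairs $(I(a),\max_{k\ne a}|I(k)|)$ converge jointly in law to $(W_l,H_l)_l$. Since $|W_l|\le H_l$, the quantity $\min_l(|v+W_l|-H_l)$ has the sign of $v-V$ for every $v>0$. It vanishes with probability zero by hypothesis, and the theorem follows. □

### C. Proofs of the Corollaries

*Proof of Corollary 1.* We first show that the quantile is unique. Scale so that $c_1=1$, and fix the configuration. Let $b_l\ge1$ be the largest number of overlapping arcs in window $l$. Then

$$g-1\le H_l-b_l\le\gamma-1<1,$$

where the last step uses $\gamma\le g+1/2$.

The $l$-th term in (2) lies in $[H_l-b_l,H_l+b_l]$. Its support is this whole interval, as one sees by placing $y_l$ in the largest overlap and varying the phases. Each of these intervals contains $1$, and the terms are conditionally independent. So the conditional support of $V$ is an interval containing $1$. The unconditional support is therefore an interval too, and it is bounded away from zero. Every quantile is thus unique and positive.

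At finite $M$, the transmitted bin is the unique maximizer of $|I|$ with probability at most $1/M$. Outside that event, the values $v\ge0$ that cause an error form an interval containing $0$. The loss probability is therefore non-increasing in $v$, up to an additive $L/M$. Apply Theorem 1 at continuity points on either side of the quantile, and note that the SIR is $v^2/(MA_1^2)$. □

*Proof of Corollary 2.* Interferer $t$ has at most $n_t$ segments in a window. With $\Sigma=\sum_tn_tc_t$, we get

$$|W_l|\le\Sigma,\qquad H_l\le\Sigma+(\Gamma^*-1)\max_tc_t.$$

Hence $V\le v^*$.

Conversely, the following events occur together in window $0$ with positive probability:

- Each interferer $t$ has exactly $n_t$ segments.
- An interferer of largest weight has a marked point with factor as close to $\Gamma^*$ as desired.
- All other arcs cover that point.
- The point $y_0$ lies in all the arcs, and every $U_S$ is close to $-1$.

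The middle two events have positive probability because $G$ is continuous and the tracks are rotated independently. Thus $v^*$ is the essential supremum of $V$. Theorem 1 and the approximate monotonicity established above give both claims. □

### D. Proof of Theorem 2

Let the victim use SF $s$, with $M=2^s$. Write $z(n)$ for the dechirped samples of a unit-amplitude interferer on SF $t$, and put

$$J_t(k)=\sum_{n=0}^{M-1}z(n)e(-kn/M).$$

We use the notation of Section IV. Note that $\alpha\le1/128$, $\ell\ge8$ and $w>0.35$.

**Lemma 4.** *Under aligned timing, $|J_t(k)|\le MB^+_{st}/2$ for every $k$, payload and carrier offset.*

*Proof.* The window splits into $M/N$ blocks of length $N$. Up to a unit factor and conjugation, each block contributes a sum as in Lemma 2. It suffices to show that

$$|D|\le1.171+\max\Big\{\frac1{\pi\ell},\frac1{2\pi(w+0.67)}\Big\}.$$

If $m_1=m_2$, then $u_2-u_1=\ell$. One of the two arguments has modulus at least $\ell/2$, so Lemma 1 gives $|D|\le g+1/(\pi\ell)$.

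Otherwise, $u_2-u_1=-w$. With $x=\max(-u_1,u_2)\ge-w/2$, we have $|D|\le|F(x)|+|F(-x-w)|$. There are three cases.

- If $x\le0$, this is at most $1$.
- If $x\ge0.67$, it is at most $g+1/(2\pi(w+0.67))$.
- If $0\le x\le0.67$, it is at most $\frac12+x+1/(2\pi(x+w))$. This function is convex and satisfies the required bound at both ends. □

For the converse, we make two bins large at the same time. Put $\Delta=M/128$ and

$$K_t=J_t(0)+(-1)^\Delta J_t(\Delta).$$

**Lemma 5.** *For each $t\ne s$, some payload, integer delay and carrier offset $|\varphi|\le1/256$ give $|K_t|\ge MB^-_{st}$.*

*Proof.* **Case $t<s$.** Here $M=RN$. Fix integers $b$ and $\tau$. Choose an integer $b'$ such that $\varphi=\tau/M-b'/N$ has modulus at most $1/(2N)$. Send the symbols

$$a_\mu\equiv b'-b+\mu N/R\pmod N.$$

For $n=T+n'$, with $T=\tau+\mu N$ and $0\le n'<N$, equation (1) gives

$$z(n)=e\Big(\frac{\alpha n'^2}2+\Big(\frac{a_\mu}N+\varphi-\frac TM\Big)n'\Big)\,e\Big(\varphi T-\frac{T^2}{2M}+\frac T2\Big).$$

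The coefficient of $n'$ is $-b/N$ modulo $1$. The last factor does not depend on $\mu$, because $2R$ divides $N$. So $z$ has period $N$. Define

$$P(b)=\sum_{n=0}^{N-1}e(\alpha n^2/2-bn/N).$$

Then

$$|K_t|=R\,\big|P(b)+(-1)^\Delta e(-\tau/128)P(b+N/128)\big|.$$

Choose $\tau$ so that the angle between the two terms is at most $\pi/128$. This gives

$$|K_t|\ge R\cos(\pi/256)\big(|P(b)|+|P(b+N/128)|\big). \tag{5}$$

Apply Lemma 2 to $P(b)$. Then $-u_1$ equals $x=\sqrt\alpha/2+b/\ell$, and replacing $b$ by $b+N/128$ adds $2d$ to $x$. Choose $b$ so that the two values of $x$ are $u_0+\delta\pm d$, with $|\delta|\le1/(2\ell)\le1/16$. Both lie in $[0.6,1.2]$, and both exceed $0.7$ if $R\ge4$.

In all cases $m_1=0$. If $R=2$, then $m_2=0$ and $u_2=\ell-x$. If $R\ge4$, then $m_2=1$ and $u_2=-w-x$. Either way,

$$|D|\ge\operatorname{Re}F(x)-\frac1{2\pi w'}.$$

By Lemma 1, the mean of $\operatorname{Re}F$ at the two points is at least

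$$1.17-\pi\big(d^2+1/256\big)>1.1577-\pi d^2.$$

Insert these bounds and the error term of Lemma 2 into (5). Replacing $1.1577$ by $1.157$ absorbs the factor $\cos(\pi/256)$.

**Case $t>s$.** Here $M=N$. The claim is trivial for $(s,t)=(11,12)$, so exclude that pair. Then $d<0.18$.

Place a symbol boundary at $M/2$, and write $n'=n-M/2$. Let $a_-$ and $a_+$ be the symbols before and after the boundary. By (1), up to one unit factor common to both sides,

$$z(n)=e(-\alpha n'^2/2+f_\pm n')\quad\text{for }\pm n'\ge0,\qquad f_\pm=\frac{a_\pm}{RN}-\frac12+\varphi.$$

Choose $\nu\in\frac12\mathbb Z$ with $u_0-\sqrt\alpha/2<\sqrt\alpha\,\nu\le u_0$. The number $2\alpha\nu RN=2\nu(R-1)$ is an integer. We can therefore arrange that $f_\pm\equiv1/256\pm\alpha\nu\pmod1$, with $|\varphi|\le1/(2RN)$. Then

$$|K_t|=\Big|\sum_{n'=-M/2}^{M/2-1}e\big(\alpha(|n'|-\nu)^2/2\big)\big(e(n'/256)+e(-n'/256)\big)\Big|.$$

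Split this expression into four sums, according to the range of $|n'|$ (either $[0,M/2-1]$ or $[1,M/2]$) and the sign in the exponential. Complete the square and apply Lemma 2. In all four sums $m_1=m_2=0$. Up to a common unit factor, their main terms are

$$\alpha^{-1/2}e^{\mp\mathrm i\vartheta}\big[F(x_\pm)-F(x_\pm-\ell/2)\big].$$

Here

$$x_\pm=\sqrt\alpha\,\nu+\eta\pm d,\qquad \vartheta=2\pi\nu/256\in[0,\sqrt3\pi d],$$

and $\eta$ is $\sqrt\alpha/2$ for the first range and $-\sqrt\alpha/2$ for the second.

All four points lie in $[1/2,\sqrt5/2]$, where $\operatorname{Im}F$ increases. Since $\vartheta<\pi/2$, it follows that

$$\operatorname{Re}\big(e^{-\mathrm i\vartheta}F(x_+)+e^{\mathrm i\vartheta}F(x_-)\big)\ge\cos\vartheta\,\big(\operatorname{Re}F(x_+)+\operatorname{Re}F(x_-)\big).$$

The mean of $(x-u_0)^2$ over the four points is at most $d^2+\alpha/2\le d^2+1/256$. So the mean of $\operatorname{Re}F$ is at least $1.157-\pi d^2$. Finally, $|F(x_\pm-\ell/2)|\le1/(\pi(\ell-2.4))$. Subtracting these terms and the four errors from Lemma 2 gives $|K_t|\ge MB^-_{st}$. □

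**Part (a).** By Lemma 4, the interference in every bin has modulus at most $M(B^+A)_s/2$. Hence, for every $k\ne a$,

$$|Y_a|-|Y_k|\ge M\big(A_s-(B^+A)_s\big).$$

For $A=(100,86,75,68,64,63)$, Table I gives

$$B^+A\le(92.9,\,80.3,\,69.5,\,63.0,\,59.7,\,58.3)\le0.94A.$$

**Part (b).** Suppose that $A_s<(B^-A)_s$ for some $s$. Give each interferer the parameters of Lemma 5, and choose the carrier phases so that all $K_t$ have the same argument. The total interference $J=\sum_tA_tJ_t$ then satisfies

$$|J(0)|+|J(\Delta)|\ge M(B^-A)_s>MA_s.$$

Name these two bins $a$ and $k$, so that $|J(a)|\le|J(k)|$. Let the victim send $a$, and rotate all interferers together so that $J(a)\le0$. Then

$$|Y_a|=\big|MA_s-|J(a)|\big|<|J(k)|=|Y_k|,$$

which is an error.

It remains to show that such an $s$ always exists. For $\lambda=(100,75,56,45,37,36)$, Table I gives

$$B^-\lambda\ge(106,\,78,\,59,\,46,\,39,\,38)>\lambda.$$

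Given any positive $A$, choose $s$ to minimize $A_s/\lambda_s$. Then

$$(B^-A)_s\ge\frac{A_s}{\lambda_s}(B^-\lambda)_s>A_s.\qquad\square$$
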